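# Do Unimportant Predictors Favor an Infinite Smoothing Bandwidth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth-based variable screening rests on the principle that an unimportant predictor is best given an infinite bandwidth. We ask how many unimportant predictors this principle can withstand. For the Gaussian Nadaraya–Watson estimator with one important predictor and $p$ independent noise predictors, the answer is $n^{1/5}$, up to logarithmic factors. Beyond that number, finite bandwidths for the noise predictors improve polynomially on perfect screening. For regression functions of smoothness $\beta>2$, the minimax risk over all bandwidth selectors is
$$n^{-2\beta/(2\beta+1)}+n^{-4/5}\min(1,\,n^{1/5}/p),$$
up to logarithmic factors in the second term. An explicit selector attains this rate and extends to several important predictors. The lower bound holds simultaneously for all bandwidth vectors.

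*Keywords:* bandwidth, irrelevant predictors, minimax rate, Nadaraya–Watson estimator, variable screening
*MSC:* 62G08, 62C20

## 1. Introduction

In high-dimensional regression, most recorded predictors are often unrelated to the response. Kernel smoothing has a built-in way to remove them, since a predictor with infinite bandwidth drops out of a product kernel. Stefanski et al. (2014) and White et al. (2017) based variable selection methods on this fact. Feng, Wu and Stefanski (2017) took from that work the principle that important predictors favor small bandwidths and unimportant ones favor an infinite bandwidth. They used it to screen ultrahigh-dimensional data before fitting a multivariate Nadaraya–Watson (NW) estimator to the surviving predictors.

In fixed dimension the principle is well supported. Hall et al. (2007) showed that cross-validation smooths out independent irrelevant regressors. Conn and Li (2019) obtained an oracle property for multi-index models. Moriyama (2026) showed that suitably diverging bandwidth matrices give the rate $n^{-4/(4+d)}$, where $d$ is the effective dimension. The benchmark in this literature is the NW estimator that uses the important predictors alone. Its rate does not improve when the regression function has more than two derivatives.

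We ask whether that benchmark is still the best NW fit when there are many noise predictors. Suppose that screening has been carried out without error. Should the screened-out predictors then receive infinite bandwidths?

We give two results. First, with $d$ important predictors, we construct a bandwidth selector that beats the rate $n^{-4/(4+d)}$ once $p$ exceeds $n^{d/(4+d)}$ by a power of $\log n$. For $d\le4$ and large enough $p$, it attains the minimax rate for every order of smoothness. The estimator is the ordinary NW estimator with a positive kernel, and only its bandwidths are chosen. Second, for $d=1$ we prove a matching lower bound. It covers every bandwidth vector, including those chosen with knowledge of the regression function.

Noise predictors are known to help in linear regression, where they act as a ridge penalty (Kobak et al., 2020; Liao et al., 2023). The mechanism here is different. Noise predictors let the product kernel reweight the observations. Reweighting is itself a known way to reduce bias (Hall and Turlach, 1999), and our idea of fitting weights to a pilot estimator comes from Doosti and Hall (2016) and Boroumand et al. (2021). Those authors add the weights to the estimator as new parameters. We show that the bandwidths of noise predictors already supply such weights, and we determine how many predictors are needed.

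Section 2 describes the selector, and Section 3 proves both bounds. Section 4 comments on implementation, and Section 5 discusses the scope of the results.

## 2. Method

Let $(\mathbf X_i,\mathbf W_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(\mathbf X,\mathbf W,Y)$, where
$$Y=g(\mathbf X)+\epsilon,\qquad E(\epsilon\mid \mathbf X)=0,\qquad \mathrm{Var}(\epsilon\mid\mathbf X=x)=\sigma^2(x).$$
Here $\mathbf X\in[-1,1]^d$ holds the important predictors and $\mathbf W\in[-1,1]^p$ the unimportant ones. Give the important predictors bandwidth $t_0^{-1/2}$ and give $W_j$ bandwidth $t_j^{-1/2}$. For $\mathbf t=(t_0,\dots,t_p)\in[0,\infty)^{p+1}$, the NW estimator with Gaussian product kernel is
$$\hat g_{\mathbf t}(x,w)=\sum_{i=1}^n\mu_i(x,w)Y_i,\qquad \mu_i(x,w)\propto\exp\Big\{-\frac{t_0}2\|\mathbf X_i-x\|^2-\sum_{j=1}^p\frac{t_j}2(W_{ij}-w_j)^2\Big\},\tag{1}$$
where $\sum_i\mu_i=1$. Let $\|\mathbf t\|_0=\#\{j\ge1:t_j>0\}$. Perfect screening means $\|\mathbf t\|_0=0$.

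To avoid boundary effects, we measure the error on $I=[-1/2,1/2]^d$:
$$\mathrm{ISE}(\mathbf t)=\int_I E_w\{\hat g_{\mathbf t}(x,w)-g(x)\}^2dx.$$
The expectation $E_w$ is over a fresh copy $w$ of $\mathbf W$. We call $\mathbf t$ *favored* if its ISE is at most twice the infimum.

Let $\phi(u)=(1/3-u^2)/2$. For $U$ uniform on $[-1,1]$, we have $E\phi(U)=E\{U\phi(U)\}=0$ and $E\phi(U)^2=1/45$. Up to a term not involving $i$, the noise predictors contribute
$$\sum_j t_j\{\phi(W_{ij})+w_jW_{ij}\}\tag{2}$$
to $\log\mu_i$. The first part is a weight attached to observation $i$. The second is an unwanted fluctuation of size about $(\sum_jt_j^2)^{1/2}$. With many predictors to choose from, we can prescribe the first part while keeping the second small.

Write $L=\log n$, $h=n^{-1/(4+d)}$ and $\bar a=h^2L^{d+2}$. Let $K_h$ be the $N(0,h^2\mathbf I_d)$ density. Let $\tilde g$ be a pilot estimator based on the pairs $(\mathbf X_i,Y_i)$. If $p>n$, we set $t_j=0$ for $j>n$ and replace $p$ by $n$. The selector $\hat{\mathbf t}$ is defined as follows.

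Step 1. Set $t_0=h^{-2}$. If $p<h^{-d}L^{4d+8}$, set all other $t_j$ to zero and stop.

Step 2. Let $\hat a$ minimize, over $a\in[-\bar a,\bar a]^n$,
$$\int_I\Big[n^{-1}\sum_i(1+a_i)K_h(x-\mathbf X_i)\{Y_i-\tilde g(x)\}\Big]^2dx .$$

Step 3. Put $\alpha_i=\hat a_i/(\bar a\sqrt{nL})$. Independently for each $j$, accept predictor $j$ with probability
$$\min\Big[1,\ e^{-2}\prod_i\{1+\alpha_i\phi(W_{ij})\}\Big].$$

Step 4. Let $k=\lfloor p/10\rfloor$. Set $t_j=t_*:=45\bar a\sqrt{nL}/k$ for the first $k$ accepted predictors (all of them if there are fewer), and $t_j=0$ for the rest.

## 3. Theory

We work under the following conditions.

**Condition 1.** *$\mathbf X$ and $\mathbf W$ are uniform on $[-1,1]^d$ and $[-1,1]^p$, and $\mathbf W$ is independent of $(\mathbf X,Y)$.*

**Condition 2.** *$|Y|\le1$ and $\sigma(x)\ge\sigma_0$ for a fixed $\sigma_0\in(0,1/2]$. The function $g$ lies in a fixed Hölder ball of order $\beta>2$.*

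Over this class, the minimax risk among all estimators is of order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982; Györfi et al., 2002). We take a pilot with $|\tilde g|\le1$ that attains it, so that $E\int_I(\tilde g-g)^2\le Cn^{-2\beta/(2\beta+d)}$. Throughout, $n$ is large, and $c,C$ are positive constants depending only on $d$ and the constants in Condition 2.

### 3.1. Upper bound

We first show that small weights can cancel the error of the NW estimator. Define
$$R_a(x)=n^{-1}\sum_i(1+a_i)K_h(x-\mathbf X_i)\{Y_i-g(x)\}.$$
We will often use the identity $(nh^d)^{-1}=h^4$.

**Lemma 1.** *Under Conditions 1 and 2, there is a function $a^*$ of the pairs $(\mathbf X_i,Y_i)$ such that $P(\|a^*\|_\infty>\bar a)\le n^{-2}$ and $\sup_{x\in I}ER_{a^*}(x)^2\le C(h^{2\beta}+h^8L^{2d+4})$.*

*Proof.* Let $\Psi_0$ be a real Schwartz function whose Fourier transform equals one on the unit ball. Put $\Psi(u)=(L/h)^d\Psi_0(Lu/h)$. By Fourier inversion, $K_h*\partial^\gamma\Psi=\partial^\gamma K_h+O(n^{-2})$ uniformly, for each fixed multi-index $\gamma$.

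Let $T_y$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $z\mapsto g(y+z)-g(y)$, and let $P_y$ be the polynomial $K_h*T_y$. Then
$$P_y(-h^2\nabla)K_h=T_yK_h.\tag{3}$$
To verify (3), replace $T_y(z)$ by $e^{\lambda^Tz}$, complete the square, and differentiate in $\lambda$ at zero.

Take a smooth function $\chi$, supported in $(-1,1)^d$ and equal to one on $[-3/4,3/4]^d$. Define
$$\theta_i(u)=\chi(\mathbf X_i)\big[\{\epsilon_i-P_{\mathbf X_i}(-h^2\nabla)\}\Psi\big](u-\mathbf X_i),\qquad\theta=n^{-1}\sum_i\theta_i,$$
and set $a_i^*=-2^d\theta(\mathbf X_i)\epsilon_i/\sigma^2(\mathbf X_i)$.

We bound $\theta$ first. The constant coefficient of $P_y$ is $O(h^2)$, its linear coefficient is $\nabla g(y)+O(h^2)$, and its other coefficients are bounded. Also $\|\partial^\gamma\Psi\|_1\le C(L/h)^{|\gamma|}$. Integrating the term containing $\nabla g$ by parts gives $\|E\theta\|_\infty\le Ch^2L^2$.

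Both $|\theta_i(u)|$ and $E\theta_i(u)^2$ are at most $C(L/h)^d$. Bernstein's inequality on a polynomially fine grid therefore gives $\sup_{[-1,1]^d}|\theta-E\theta|\le Ch^2L^{(d+1)/2}$ with probability at least $1-n^{-2}$. This proves the first claim.

Fix $x\in I$ and write $\mathcal Kf=\int_{[-1,1]^d}K_h(x-u)f(u)\,du$. We have
$$Y_i-g(x)=\epsilon_i-T_{\mathbf X_i}(x-\mathbf X_i)+O(\|x-\mathbf X_i\|^\beta).$$
Hence (3) and the Gaussian tails of $K_h$ give $E\{R_0(x)-\mathcal K\theta\}^2\le Ch^{2\beta}+Cn^{-4}$.

Put $G_i=2^dK_h(x-\mathbf X_i)\{Y_i-g(x)\}\epsilon_i/\sigma^2(\mathbf X_i)$. Then $EG_i^2\le Ch^{-d}$, and $E\{G_if(\mathbf X_i)\}=\mathcal Kf$ for nonrandom $f$. Moreover,
$$R_{a^*}(x)=\{R_0(x)-\mathcal K\theta\}-n^{-1}\sum_i\{G_i\theta(\mathbf X_i)-\mathcal K\theta\}.$$
In the last average, substitute $\theta=E\theta+n^{-1}\sum_l\bar\theta_l$, where $\bar\theta_l=\theta_l-E\theta_l$. The part due to $E\theta$ has second moment at most $Ch^8L^4$.

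For $i\ne l$, the term $G_i\bar\theta_l(\mathbf X_i)-\mathcal K\bar\theta_l$ has mean zero given either observation. These terms together contribute second moment at most $Cn^{-2}h^{-d}(L/h)^d=Ch^8L^d$. The terms with $i=l$ total at most $Ch^4L^dn^{-1}\sum_i(|G_i|+1)$, which has second moment at most $Ch^8L^{2d}$. □

**Theorem 1.** *Under Conditions 1 and 2,*
$$E\,\mathrm{ISE}(\hat{\mathbf t})\le Cn^{-2\beta/(2\beta+d)}+Cn^{-4/(4+d)}\min\Big\{1,\ \frac{n^{d/(4+d)}L^{4d+8}}{\min(p,n)}\Big\}.$$

*Proof.* We may assume $p\le n$. Since $\mathrm{ISE}\le4$, events of probability $O(n^{-2})$ can be ignored. In particular, by Bernstein's inequality we may assume $c\le n^{-1}\sum_iK_h(x-\mathbf X_i)\le C$ on $I$. If the procedure stops at Step 1, the usual bound $ER_0(x)^2\le Ch^4$ finishes the proof.

Suppose that it continues. Replacing $g$ by $\tilde g$ changes $R_a(x)$ by at most $C|\tilde g(x)-g(x)|$ for every feasible $a$. Also $h^{2\beta}\le n^{-2\beta/(2\beta+d)}$. Comparing $\hat a$ with $a^*$ therefore gives
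$$E\int_IR_{\hat a}^2\le C(n^{-2\beta/(2\beta+d)}+h^8L^{2d+4}).\tag{4}$$

Condition on the pairs $(\mathbf X_i,Y_i)$. Let $P_\alpha$ be the law of a column with density $\Lambda=\prod_i\{1+\alpha_i\phi(W_{ij})\}$ relative to the uniform law. Its entries are independent. Since $\|\alpha\|^2\le1/L$ and $\log\Lambda\le\sum_i\alpha_i\phi(W_{ij})$, Hoeffding's inequality gives $P_\alpha(\Lambda>e^2)\le n^{-8}$.

Thus Step 3 accepts with probability $e^{-2}+O(n^{-8})$, and the law of an accepted column is within $O(n^{-8})$ of $P_\alpha$ in total variation. At least $k$ columns are accepted, except with probability $e^{-cp}$. We may therefore treat the $k$ retained columns as i.i.d. from $P_\alpha$.

Fix $w$ and put $U_{ij}=\phi(W_{ij})+w_jW_{ij}$. Let $E_0$ denote expectation under the uniform law, and let $\omega_i=\prod_j(e^{t_*U_{ij}}/E_0e^{t_*U_{ij}})$, with the product over retained columns. By (2),
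$$\hat g_{\hat{\mathbf t}}(x,w)-g(x)=\frac{n^{-1}\sum_i\omega_iK_h(x-\mathbf X_i)\{Y_i-g(x)\}}{n^{-1}\sum_i\omega_iK_h(x-\mathbf X_i)}.\tag{5}$$
The $\omega_i$ are independent. Put $\tau^2=kt_*^2\le Ch^{-d}L^{2d+5}/p=o(1)$. Since $kt_*\alpha_i/45=\hat a_i$,
$$E\omega_i=\prod_j\big[1+\alpha_i\{t_*/45+O(t_*^2)\}\big]=1+\hat a_i+O(\bar a^2+\bar at_*).$$
Also $E\omega_i^2/(E\omega_i)^2=\{1+O(t_*^2)\}^k$, so $\mathrm{Var}\,\omega_i\le C\tau^2$.

The numerator of (5) thus has conditional second moment at most $C\{R_{\hat a}(x)^2+\bar a^4+h^4\tau^2\}$. The denominator has mean at least $c$. It is a sum of independent nonnegative terms whose second moments total $O(h^4)$. By the one-sided Bernstein inequality, it exceeds $c/2$ except with probability $\exp(-c'h^{-4})$.

Finally, $h^8=h^{4-d}/n\le h^{4-d}/p$, so $\bar a^4+h^4\tau^2\le CL^{4d+8}h^{4-d}/p$. Together with (4), this proves the theorem. □

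### 3.2. Lower bound

We now take $d=1$ and $p\le n$, and fix one distribution. Let $\rho_l=2^{-2^l}$.

**Condition 3.** *The error $\epsilon$ is independent of $X$ and uniform on $[-3/4,-1/2]\cup[1/2,3/4]$. For a sufficiently small $\kappa>0$,*
$$g(x)=\kappa(x+2)^2+\kappa^2\sum_{l\ge1}\rho_l^{\beta+1}\sin(\pi x/\rho_l).$$

This distribution satisfies Condition 2. It also has $g'\ge\kappa$, $g''\ge\kappa$ and
$$1/4\le|Y_i-g(x)|\le1\quad\text{for all }i\text{ and }x.\tag{6}$$

We only use points $x\in I_0=[-1/2,0]$. With $\mathbf t$ and $w$ suppressed, write
$$e(x)=|\hat g(x)-g(x)|+n^{-4},\qquad Q(x)=\sum_i\mu_i(x)^2,$$
$$b(x)^2=\sum_i\mu_i(x)(X_i-x)^2,\qquad\Gamma_j(x)=\sum_i\mu_i(x)\{Y_i-\hat g(x)\}W_{ij}.$$
We call $x_1,\dots,x_N$ *separated* if there are disjoint sets of observations such that $\mu(x_m)$ gives mass at least $1-n^{-5}$ to the $m$th set. This forces $N\le n$.

Order the noise coordinates as $t_{(1)}\ge t_{(2)}\ge\cdots$, with $t_{(j)}=0$ for $j>p$. Let $s_0=\lceil L^3\rceil$. The *complexity* of $\mathbf t$ is the smallest integer $s\ge s_0$ such that
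$$\sum_{j>s}t_{(j)}\le\sqrt s\,L^{-6}.\tag{7}$$
The proof has two parts, which we describe up to logarithms. Beating the rate $n^{-4/5}$ requires $sQ\gtrsim n^{-3/5}$. On the other hand, complexity $s$ makes the fit fluctuate in $w$ with variance at least $sQ/\|\mathbf t\|_0$.

We begin with two lemmas that hold for every sample. The first says that an accurate fit must be local in $x$.

**Lemma 2.** *Let $\eta$ be a term of $(\rho_l)$ in $[n^{-2/(20\beta+25)},n^{-1/(20\beta+25)}]$. Fix $\mathbf t$ and $w$ with $\int_{I_0}(\hat g-g)^2\le n^{-1/2}$.*

*(a) Points of $I_0$ at mutual distances at least $\eta L$ are separated.*

*(b) For all $x$ in a subset of $I_0$ of measure at least $1/4$, we have $b(x)\ge t_0^{-1/2}/64$, and $\mu(x)$ gives mass at least $1-n^{-5}$ to $\{i:|X_i-x|\le400Lb(x)\}$.*

*Proof.* The weights form an exponential family in $x\in\mathbb R$ with statistic $Z_i=t_0X_i$. Its mean $M(x)=\sum_i\mu_i(x)Z_i$ is nondecreasing, and
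$$\log\sum_i\mu_i(x)e^{yZ_i}=\int_x^{x+y}M.\tag{8}$$

We claim that $M$ increases by more than $1/\eta$ on every subinterval of $I_0$ of length $4\eta$. Otherwise, (8) gives $\sum_i\mu_i(x)e^{\pm\eta\{Z_i-M(x)\}}\le \exp(1)$ on the middle half of such an interval. Fix an integer $\nu>2\beta+2$. The derivative $\hat g^{(\nu)}$ is the joint cumulant of $Y$ and $\nu$ copies of $Z$ under $\mu(x)$, so it is $O(\eta^{-\nu})$ there. Hence the $\nu$th forward difference of $\hat g$ with step $\rho=\eta^2$ is $O(\eta^\nu)$ on an interval of length $\eta$.

The same difference of $g$ is $(-2)^\nu\kappa^2\rho^{\beta+1}\sin(\pi x/\rho)+O(\eta^\nu)$. Indeed, it annihilates the quadratic and the higher frequencies, and the lower frequencies contribute $O(\eta^\nu)$. It follows that $\int_{I_0}(\hat g-g)^2\ge c\eta^{4\beta+5}\ge cn^{-2/5}$. This contradiction proves the claim.

Let $x'-x\ge\eta L$, with midpoint $\bar x$. By (8) and the claim,
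$$\mu(x)\{Z_i\ge M(\bar x)\}\le\exp\Big[-\int_x^{\bar x}\{M(\bar x)-M(y)\}dy\Big]\le e^{-cL^2}.$$
The same bound holds for $\mu(x')\{Z_i\le M(\bar x)\}$. Applying this to consecutive points proves (a).

The claim also gives $h_0:=t_0^{-1/2}\le1$, because $|M|\le t_0$. We have $\int_{\mathbb R}\{M(x+h_0)-M(x-h_0)\}dx\le4/h_0$, so the integrand is at most $32/h_0$ outside a set of measure $1/8$. For such $x$, (8) with $y=\pm h_0$ shows that all but $n^{-5}$ of the mass lies within $6Lh_0$ of $M(x)/t_0$. This center is within $b(x)$ of $x$.

It remains to show that $\{x\in I_0:b(x)\le h_0/64\}$ has measure at most $1/8$. Suppose that two of its points satisfy $h_0/16<x'-x\le h_0/2$. By Chebyshev's inequality, $\mu(x)$ and $\mu(x')$ are at total variation distance at least $1/2$. By Pinsker's inequality, their symmetrized Kullback–Leibler divergence is at least one. But that divergence is
$$(x'-x)\{M(x')-M(x)\}\le\tfrac12\big(\tfrac12+\tfrac1{32}\big)<1.$$
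So the set meets each interval of length $h_0/2$ in measure at most $h_0/16$. At most $2/h_0$ such intervals cover $I_0$. □

The second lemma bounds the sensitivity of the fit to $w$ by its error.

**Lemma 3.** *Let $J_0$ be a set of $k$ indices with $t_j\ge\xi>0$, where $k\xi^2\le L^{-2}$. For every $x\in I_0$,*
$$\xi^2E_w\sum_{j\in J_0}(1-w_j^2)\Gamma_j(x)^2\le CL^6\big[E_w\{\hat g(x)-g(x)\}^2+n^{-4}\big].$$

*Proof.* Each coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. For $j\in J_0$, let $(w_j,w_j')$ be the first two coordinates of independent such points, and put
$$w_j(y)=w_j\cos(\xi y/t_j)+w_j'\sin(\xi y/t_j).$$
Leave the other coordinates unchanged. For real $y$, the vector $w(y)$ has the same law as $w$.

We have $\mu_i(x,w(y))\propto\mu_i(x,w)e^{f_i(y)}$, where $f_i(y)=\sum_jt_jW_{ij}\{w_j(y)-w_j\}$. For $l\ge1$, the derivative $f_i^{(l)}(0)$ is a sum of $k$ independent centered terms bounded by $\xi$. By Hoeffding's inequality, $|f_i^{(l)}(0)|\le l/10$ for all $i$ and $l$, except with probability $n^{-8}$.

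On this event, $|f_i|\le0.3$ on the complex unit disc. Hence $F(y)=\hat g(x,w(y))-g(x)$ is analytic there and bounded by a constant. Its Taylor polynomial of degree $\lceil6L\rceil$ approximates it within $Cn^{-4}$ on $[-1/2,1/2]$. A polynomial $P$ of degree $D$ satisfies $P'(0)^2\le CD^6\int_{-1/2}^{1/2}P^2$, by expansion in Legendre polynomials. Therefore
$$F'(0)^2\le CL^6\Big(\int_{-1/2}^{1/2}F^2+n^{-8}\Big).$$
Now $F'(0)=\xi\sum_{j\in J_0}w_j'\Gamma_j(x)$, and its square never exceeds $4n$. Take expectations, using $E(w_j'\mid w)=0$ and $E(w_j'^2\mid w)=(1-w_j^2)/2$. □

Next we record four properties of the sample. A number is called *rounded* if it is a multiple of $n^{-20}$.

**Lemma 4.** *With probability tending to one, the following hold.*

*(i) In each coordinate of $(X,\mathbf W)$, any two observations differ by at least $n^{-4}$.*

*(ii) Every interval of length $\ell$ contains at most $C(n\ell+L)$ of the $X_i$.*

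*(iii) For every $k$, each submatrix of $(W_{ij})$ or $(\phi(W_{ij}))$ with at most $k$ rows and $k$ columns has operator norm at most $C\sqrt{kL}$.*

*(iv) Let $|J|\ge L^2$, and let $w_j\in[-1/2,1/2]$, $j\in J$, be rounded. For all but at most $L^2$ rows $i$, at least $|J|/8$ indices $j\in J$ satisfy $1/4\le|W_{ij}-w_j|\le1/2$.*

*Proof.* Part (i) is a union bound. Part (ii) follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$. For (iii), apply Hoeffding's inequality to the bilinear form on $1/4$-nets of the two unit spheres. There are at most $(Cn)^{2k}$ choices of submatrix and net points.

In (iv), each entry qualifies with probability $1/4$, so a row fails with probability at most $e^{-|J|/32}$. For each size $|J|$, the union bound is $n^{L^2+1+22|J|}e^{-L^2|J|/32}$. The sum of these bounds tends to zero. □

Predictors with small $t_j$ may be too numerous for a union bound, so we treat them separately. Let $\delta=L^{-5}$. Given a set $H\subset\{1,\dots,p\}$, define
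$$u_i=\sum_{j\notin H}t_j\{\phi(W_{ij})+w_jW_{ij}\},\qquad v_i=\exp\{\max(-\delta,\min(u_i,\delta))\}.\tag{9}$$
For fixed $(\mathbf t,w)$, the $v_i$ are i.i.d. with mean $\bar v\ge1/2$.

**Lemma 5.** *Fix $H$, $k$, $y\in\mathbb R^n$ and $z>0$. With probability at least $1-e^{-z}$, for all $w$ and all $\mathbf t$ with $\sum_{j\notin H}t_j\le\sqrt k$,*
$$|y^T(v-\bar v\mathbf 1)|\le C\|y\|(\sqrt{kL}+\delta\sqrt z).$$

*Proof.* The map $u_i\mapsto v_i-1$ is $2$-Lipschitz and vanishes at zero. We use symmetrization and the contraction principle, by which such coordinatewise maps increase an expected Rademacher supremum by at most a factor of four (Ledoux and Talagrand, 1991, Theorem 4.12). With independent random signs $\varsigma_i$, the expected supremum is thus at most
$$C\sqrt k\,E\Big\{\max_j\Big|\sum_i\varsigma_iy_i\phi(W_{ij})\Big|+\max_j\Big|\sum_i\varsigma_iy_iW_{ij}\Big|\Big\}\le C\|y\|\sqrt{kL}.$$
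Changing row $i$ changes the supremum by at most $4\delta|y_i|$. The bounded differences inequality completes the proof. □

If a matrix $A$ is independent of the columns outside $H$, we may take $y=A^TA\mathbf 1/\|A\mathbf 1\|$. With the same probability and uniformity,
$$\|Av\|\ge\tfrac12\|A\mathbf 1\|-C\|A\|_{\rm op}(\sqrt{kL}+\delta\sqrt z).\tag{10}$$

The following proposition is the main probabilistic step. Parts (a) and (b) limit how far the variance and the bias can be cancelled at a given complexity. Part (c) says that the dependence on $w$ cannot be cancelled.

**Proposition 1.** *Assume Conditions 1 and 3. With probability tending to one, the following hold for every $\mathbf t\in[0,n^8]^{p+1}$, with complexity $s$, every $w$, and all $x_1,\dots,x_N\in I_0$.*

*(a) Suppose that the points are separated, and that their differences are multiples of a power of two $\ell\in[n^{-4},1]$. If $N\ge\max\{1/(\ell L^3),sL^{10}\}$, then $e(x_m)^2\ge L^{-9}Q(x_m)$ for some $m$.*

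*(b) Let $B\le2$ and $q\ge1/(2n)$ be powers of two with $B^4/q\ge L^2\max(1,s/N)$, and let $\Delta=L^2B$. Suppose that the points are at least $5\Delta$ apart. Suppose also that, for each $m$, we have $b(x_m)\ge B$ and $Q(x_m)\le2q$, and that $\mu(x_m)$ gives mass at least $1-n^{-5}$ to $\{i:|X_i-x_m|\le\Delta\}$. Then $e(x_m)^2\ge cQ(x_m)B^4/q$ for some $m$.*

*(c) Let $s\le k\le p$. Let $J$ consist of at least $k/4$ of the indices of $t_{(1)},\dots,t_{(k)}$, with $|w_j|\le1/2$ on $J$. If the points are separated and $N=\lceil L^3\rceil$, then $e(x_m)^2+|J|^{-1}\sum_{j\in J}\Gamma_j(x_m)^2\ge cQ(x_m)$ for some $m$.*

*Proof.* We first reduce to finitely many cases on the event of Lemma 4. In (a) and (b), put $k=s$. Let $H$ index the $\min(2k,p)$ largest noise coordinates of $\mathbf t$.

Split the remaining coordinates, in decreasing order, into blocks of size $2k$, as is usual in compressed sensing. By (7), the Euclidean norms of these blocks sum to at most
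$$\sqrt{2k}\,t_{(2k+1)}+(2k)^{-1/2}\sum_{j>2k}t_{(j)}\le3L^{-6}.$$
By Lemma 4(iii), the vector $u$ in (9) has norm at most $C\sqrt{kL}\,L^{-6}<\delta\sqrt{2k}$ on any set of at most $2k$ rows. Hence $\lambda_i=u_i-\log v_i$ is nonzero for fewer than $2k$ rows. Also $|\lambda_i|\le n$.

Round $t_0,t_H,w_H$ and $\lambda$ toward zero. Together with $H$, the rounded values form a *template*. There are at most $e^{CkL}$ possible templates. Each defines probability weights
$$\mu_i^\circ(x)\propto\exp\Big\{-\frac{t_0}2(X_i-x)^2-\sum_{j\in H}\frac{t_j}2(W_{ij}-w_j)^2+\lambda_i\Big\}.$$
For a fixed template, these weights do not involve the columns outside $H$. Let $x_m^\circ$ be $x_m$ rounded toward zero. In (a), round only $x_1$ and preserve the differences. Then
$$\mu_i(x_m)\propto\mu_i^\circ(x_m^\circ)\,v_i\{1+O(n^{-10})\}.$$

A *configuration* consists of a template, the points $x_m^\circ$, and the discrete parameters in the part being proved. For each configuration we define disjoint sets $V_m$ of observations. In (b), let $V_m=\{i:|X_i-x_m^\circ|\le2\Delta\}$. In (a) and (c), assign $i$ to the first $m$ that maximizes $\mu_i^\circ(x_m^\circ)$.

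Under the stated hypotheses, $\mu(x_m)$ has mass $O(n^{-4})$ outside $V_m$. In (a) and (c), this holds because separation gives $\sum_i\min\{\mu_i(x_m),\mu_i(x_{m'})\}\le2n^{-5}$ for $m'\ne m$. We may therefore disregard configurations in which some $V_m$ is empty.

For $i\in V_m$, put
$$c_i=\mu_i^\circ(x_m^\circ)\Big/\Big\{\sum_{l\in V_m}\mu_l^\circ(x_m^\circ)^2\Big\}^{1/2},\qquad D_i=c_i\{Y_i-g(x_m^\circ)\}.$$
The preceding comparisons yield
$$\Big|\sum_{V_m}D_iv_i\Big|\le\frac{Ce(x_m)}{\sqrt{Q(x_m)}},\qquad\Big|\sum_{V_m}D_iv_iW_{ij}\Big|\le\frac{C\{e(x_m)+|\Gamma_j(x_m)|\}}{\sqrt{Q(x_m)}}.\tag{11}$$
In (a) and (b), let $A$ have entries $D_i1\{i\in V_m\}$, with rows indexed by $m$. Then $\|A\|_{\rm op}\le1$. In (c), let $A$ have entries $D_iW_{ij}1\{i\in V_m\}$, with rows indexed by $(m,j)$, $j\in J$. By (11), it suffices to bound $\|Av\|$ from below.

*Part (a).* Given all predictors, the coordinates of $A\mathbf 1$ are independent. Their densities are bounded by a constant. Indeed, a linear combination with unit coefficient norm of independent variables with densities at most $K$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015). The volume of a Euclidean ball then gives
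$$P(\|A\mathbf 1\|\le\sqrt NL^{-4})\le(CL^{-4})^N.$$
For given $s$ and $N$, there are at most $e^{CsL}(3L^3)^N$ configurations, because the points are chosen from at most $NL^3$ grid positions. Since $N\ge sL^{10}$, the union bound tends to zero, even after summing over $s$ and $N$. Inequality (10) with $z=NL$ then gives $\|Av\|\ge\sqrt NL^{-4}/4$ for all configurations. This proves (a).

*Part (b).* Put $\zeta=B^2/\sqrt q$, and let $d_i=|X_i-x_m^\circ|$ for $i\in V_m$. The hypotheses imply
$$\sum_{V_m}c_id_i^2\ge c\zeta\quad\text{for all }m.\tag{12}$$
For a fixed configuration, condition on the noise predictors, the sets $V_m$ and the distances $d_i$. These determine the $c_i$ and whether (12) holds. The responses remain independent.

Since $x_m^\circ\le0$, either $X_i$ is equally likely to be $x_m^\circ\pm d_i$, or it must be $x_m^\circ+d_i$. As $g'\ge\kappa$ and $g''\ge\kappa$, the conditional mean of $Y_i-g(x_m^\circ)$ is at least $\kappa d_i^2/2$ in both cases.

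On (12), Hoeffding's inequality and $\sum_ic_i^2=N$ give $\sum_iD_i\ge cN\zeta$, except with probability $e^{-cN\zeta^2}$. This implies $\|A\mathbf 1\|\ge c\sqrt N\zeta$. There are at most $e^{C(s+N)L}$ configurations, while $N\zeta^2\ge L^2\max(s,N)$. A union bound and (10), with $z$ a large multiple of $(s+N)L$, give $\|Av\|\ge c\sqrt N\zeta$. This proves (b).

*Part (c).* Call $(i,j)$ *free* if $j\in J$ and $1/4\le|W_{ij}-w_j|\le1/2$, where $w_j$ is the template value. Condition on everything except the signs of $W_{ij}-w_j$ at free pairs. These signs are independent and fair, and they affect neither $V_m$ nor $D_i$.

The coordinates of $A\mathbf 1$ are then independent shifted Rademacher sums, each of variance at most one. By Lemma 4(iv), at least $N/2$ of the sets $V_m$ contain no exceptional row. For each such $m$, (6) shows that the variances sum over $j$ to at least $ck$. Thus at least $cNk$ coordinates have variance at least $c$.

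By symmetry and the Paley–Zygmund inequality, each of these coordinates exceeds a positive constant in absolute value with probability bounded away from zero. Hence $\|A\mathbf 1\|^2\ge cNk$, except with probability $e^{-cNk}$. This survives a union bound over the $e^{C(k+N)L}$ configurations, since $k,N\ge L^3$.

Write $A=A'+A''$, where $A'$ keeps, in each $V_m$, the columns with the $k$ largest $c_i$ (all of them if $|V_m|\le k$). Lemma 4(iii) gives
$$\|A'(v-\bar v\mathbf 1)\|\le C\delta\sqrt{NkL}.$$
Order each $V_m$ by decreasing $c_i$ and split it into blocks of size $k$. After the first block, the largest $c_i^2$ in a block is at most the average over the preceding block. These maxima therefore sum to at most $1/k$, and Lemma 4(iii) gives $\|A''\|_{\rm op}^2\le CL$.

Apply Lemma 5 with $y=(A'')^TA\mathbf 1/\|A\mathbf 1\|$ and $z$ a large multiple of $(k+N)L$. Projecting $Av$ on the direction of $A\mathbf 1$, we obtain for all configurations
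$$\|Av\|\ge\tfrac12\|A\mathbf 1\|-C\delta\sqrt{NkL}-C\sqrt L(\sqrt{kL}+\delta\sqrt z)\ge c\sqrt{Nk}.$$
Together with (11), this proves (c). □

We can now prove the lower bound. Let $\psi(k)=n^{-4/5}\min(1,n^{1/5}/k)$, with $\psi(0)=n^{-4/5}$.

**Theorem 2.** *Let $d=1$ and $p\le n$, and assume Conditions 1 and 3. With probability tending to one,*
$$\mathrm{ISE}(\mathbf t)\ge L^{-50}\,\psi(\|\mathbf t\|_0)\qquad\text{for all }\mathbf t\in[0,\infty)^{p+1}.$$

*Proof.* Work on the events of Lemma 4 and Proposition 1. Suppose that $\mathrm{ISE}(\mathbf t)<r:=L^{-50}\psi(\|\mathbf t\|_0)$. Note that $r\ge n^{-2}$.

First suppose that $t_j>n^8$ for some $j\ge0$. Any difference of two log-weights is affine in the corresponding coordinate of $(x,w)$, with absolute slope at least $n^4$. Outside a set of measure $O(1/n)$, all these differences exceed $n$ in absolute value, so one observation carries weight $1-o(1)$. Then (6) gives $\mathrm{ISE}(\mathbf t)\ge c$, a contradiction. Hence $\mathbf t\in[0,n^8]^{p+1}$.

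*Choice of $w$.* Let $s$ be the complexity of $\mathbf t$. If $s>s_0$, minimality gives $\sum_{j\ge s}t_{(j)}>\sqrt{s-1}\,L^{-6}$. Comparison with the harmonic series yields $k$ such that
$$s\le k\le\|\mathbf t\|_0,\qquad t_{(k)}\ge\xi:=\frac{\sqrt s}{kL^8}.$$
Apply Lemma 3 to the $k$ largest coordinates. By Markov's and Hoeffding's inequalities, we can fix $w$ and a set $J$ as in Proposition 1(c) with
$$\int_{I_0}e^2\le Cr,\qquad\xi^2\int_{I_0}\sum_{j\in J}\Gamma_j^2\le CL^6r.\tag{13}$$
If $s=s_0$, we choose $w$ to satisfy only the first inequality.

*Choice of points.* On the set in Lemma 2(b), we have $n^{-4}/64\le b\le2$ and $1/n\le Q\le1$. Partition this set by the dyadic sizes of $b$ and $Q$, and apply Markov's inequality to (13). We obtain powers of two $B,q$ and a set $\mathcal E$ of measure at least $cL^{-2}$ on which
$$B\le b\le2B,\qquad q\le Q\le2q,\qquad e^2\le L^3r.$$
If $s>s_0$, we may also require $\xi^2\sum_{j\in J}\Gamma_j^2\le L^9r$ on $\mathcal E$. By averaging over shifts, for every $\ell>0$ some grid of spacing $\ell$ has at least $cL^{-2}/\ell$ points in $\mathcal E$.

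For $x\in\mathcal E$, all but $n^{-5}$ of the mass of $\mu(x)$ lies within $\Delta=L^2B$ of $x$. Lemma 4(ii) and the Cauchy–Schwarz inequality give $q\ge cL^{-2}/(nB+1)$. Considering $B\le n^{-1/5}$ and $B>n^{-1/5}$ separately, we get
$$\max(q,B^4)\ge L^{-3}n^{-4/5}.\tag{14}$$

We also have the implication
$$q>L^{13}r\quad\Longrightarrow\quad s\ge L^{-16}/\min(B,\eta).\tag{15}$$
To prove it, take a power of two $\ell$ between $3L^2\min(B,\eta)$ and twice that number. Choose $N\ge1/(\ell L^3)$ points of $\mathcal E$ on a grid of spacing $\ell$. They are separated by Lemma 2, and they satisfy $e^2/Q<L^{-10}$. Proposition 1(a) forces $N<sL^{10}$, which gives (15). The conclusion of (15) implies $s>s_0$, since $1/\eta$ grows polynomially.

*The complexity is large.* We claim that
$$s>s_0\qquad\text{and}\qquad sq\ge L^{-21}n^{-3/5}.\tag{16}$$

If $B^4<L^2q$, then (14) gives $q\ge L^{-5}n^{-4/5}>L^{13}r$. By (15), $s>s_0$ and
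$$sq\ge L^{-16}q/B\ge L^{-17}q^{3/4}\ge L^{-21}n^{-3/5}.$$

If $B^4\ge L^2q$, then (14) gives $B^4\ge L^{-3}n^{-4/5}$, so $e^2=o(B^4)$ on $\mathcal E$. Choose $N\ge cL^{-4}/B$ points of $\mathcal E$ at least $5\Delta$ apart. The conclusion of Proposition 1(b) fails for them, so $NB^4/q<sL^2$. Therefore
$$sq\ge cL^{-6}B^3\ge L^{-9}n^{-3/5}.$$
If $s$ were equal to $s_0$, this would give $q>L^{13}r$, and (15) would yield a contradiction. This proves (16).

*Conclusion.* Choose $\lceil L^3\rceil$ points of $\mathcal E$ at least $\eta L$ apart. They are separated by Lemma 2(a). Proposition 1(c) gives
$$cq\le L^3r+\frac{4L^9r}{k\xi^2}\le\frac{5L^{25}rk}{s}.$$
By (16), $r\ge cL^{-46}n^{-3/5}/\|\mathbf t\|_0$. This contradicts the definition of $r$. □

### 3.3. The minimax rate and the favored bandwidths

For $d=1$, let $\mathcal R_{n,p}=\inf_{\tilde{\mathbf t}}\sup E\,\mathrm{ISE}(\tilde{\mathbf t})$. The infimum is over all data-dependent, possibly randomized, bandwidth selectors. The supremum is over distributions satisfying Conditions 1 and 2.

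**Theorem 3.** *For all $p\ge1$,*
$$c\{n^{-2\beta/(2\beta+1)}+L^{-50}\psi(p)\}\le\mathcal R_{n,p}\le C\{n^{-2\beta/(2\beta+1)}+L^{12}\psi(p)\}.$$
*Moreover, assume Conditions 1 and 3, and let $n^{1/5}L^{63}\le p\le n^{2\beta/(2\beta+1)-3/5}$. With probability tending to one, every favored bandwidth vector gives finite bandwidths to at least $pL^{-63}$ unimportant predictors.*

*Proof.* The upper bound is Theorem 1. The first term of the lower bound holds for all estimators. The second follows from Theorem 2 when $p\le n$, and is negligible when $p>n$.

In the stated range of $p$, Theorem 1 and Markov's inequality show that, with probability tending to one, every favored $\mathbf t$ satisfies $\mathrm{ISE}(\mathbf t)<L^{13}n^{-3/5}/p$. By Theorem 2, $\psi(\|\mathbf t\|_0)<L^{63}n^{-3/5}/p\le n^{-4/5}$. Hence $\|\mathbf t\|_0\ge pL^{-63}$. □

For $p=n^\alpha$, Theorem 3 gives three regimes. The first two rates are up to logarithmic factors.

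| Range of $\alpha$ | Best attainable risk |
|---|---|
| $\alpha\le1/5$ | $n^{-4/5}$, as with perfect screening |
| $1/5<\alpha\le\frac{2\beta}{2\beta+1}-\frac35$ | $n^{-3/5-\alpha}$ |
| $\alpha>\frac{2\beta}{2\beta+1}-\frac35$ | $n^{-2\beta/(2\beta+1)}$, optimal among all estimators |

In particular, $n^{2/5}$ noise predictors suffice for every $\beta$.

## 4. Implementation issues

Step 2 is a least squares problem with box constraints, and Step 3 takes $O(np)$ operations. The smoothness $\beta$ enters only through the pilot, so an adaptive pilot gives an adaptive selector. The final fit uses just two distinct finite bandwidths.

The refinement step of Feng, Wu and Stefanski (2017) constrains the sum of the inverse bandwidths. Such a constraint need not exclude the vectors constructed here. For $d=1$, the noise predictors contribute $k\sqrt{t_*}=O(p^{1/2}n^{1/20}L^2)$ to that sum. When $p\le n^{3/10}L^{-5}$, this is negligible beside the contribution $n^{1/5}$ of the important predictor.

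## 5. Discussion

The noise predictors carry no information about $g$. They help by enlarging the family of NW fits, and Theorem 3 measures the enlargement. Our results concern the joint fit, and they do not conflict with selection consistency of marginal screening. They show that identifying the important predictors and choosing the best bandwidths become different problems once $p$ passes about $n^{1/5}$.

The results are asymptotic. We have not optimized the logarithmic factors or carried out numerical studies, and we do not claim that cross-validation finds these bandwidths. The matching lower bound is proved for one important predictor, at a distribution whose errors are bounded away from zero. The exact dependence on $p$ for $d\ge2$ remains open.
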